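# Unroll Once, Induct Once: A Short Analysis of Decentralized Local Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized local stochastic approximation (DLSA) seeks the fixed point of an averaged operator by alternating $H$ local updates with one communication round. Cao, Sun and Xu proved a finite-time bound for DLSA under Markovian sampling, assuming only that the averaged operator contracts in some norm. We give a short, self-contained proof of their theorem. We write the network average as a moving average and bound its root-mean-square error by the triangle inequality. Three elementary lemmas and one induction suffice, with no smoothing of the norm and no Lyapunov function. The constants are explicit, and the condition on the network no longer involves the mixing time of the samples.

## 1 Introduction

Stochastic approximation (SA) computes a fixed point from noisy evaluations of an operator. In its decentralized form, $m$ agents on a graph solve

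$$x=\bar F(x):=\frac1m\sum_{i=1}^m\bar F_i(x),$$

where agent $i$ can sample only its own operator $\bar F_i$. The DLSA method of Cao, Sun and Xu [4] saves communication by letting each agent take $H$ steps between exchanges. Their main result [4, Theorem 1] gives geometric convergence to a small error ball. It allows Markovian samples, an arbitrary contraction norm, and local operators that do not contract.

The proof in [4] follows the drift of a squared error. A general squared norm is not smooth, so it is first replaced by a Moreau envelope. The gradient of the envelope is correlated with the samples, and removing this correlation introduces delayed errors. These must then be compared with current errors and absorbed into a Lyapunov function.

We work with the root-mean-square error, which is itself a norm. The contraction then applies directly, and separate sources of error simply add. Delayed errors need no separate treatment, because an induction on the round has already bounded them. Table 1 compares the two proofs.

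**Table 1:** Ingredients of the two proofs.

| Issue | Proof in [4] | This paper |
|---|---|---|
| General norm | Generalized Moreau envelope | Triangle inequality |
| Local updates | Coupled inner recursions and a descent inequality | One displacement bound |
| Markovian noise | Delayed gradient–noise inner products | One conditional expectation per round, and orthogonality |
| Delayed errors | Window maximum, bounded forward and backward in time | Induction hypothesis |
| Final step | Three-term Lyapunov function, eight groups of conditions | One scalar induction, three conditions |

**Contributions**

- We prove [4, Theorem 1] in full, for plain gossip and for FastMix. The proof uses only basic facts about norms and conditional expectations.
- The contraction factor per round is $1-(1-\beta)\alpha H/2$, the prefactors of the initial error are absolute constants, and the higher-order steady-state terms of [4] disappear.
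- The network condition is relaxed from order $1/(\sqrt m\,\tau)$ to order $1/\sqrt m$, where $\tau$ is the Markov delay.

## 2 Related works

Mean-square analysis of SA in a general norm usually relies on the generalized Moreau envelope of Chen et al. [7]; see the survey [6]. Markovian noise is commonly handled by conditioning one mixing time into the past [2, 11]. The proof in [4] combines these tools with a consensus recursion, and it is the only earlier proof of the DLSA theorem known to us. We keep the delayed conditioning and the consensus recursion. Bounding the displacement between communications is familiar from local SGD [12].

The closest arguments to ours are two single-agent analyses. Qu and Wierman [10] unroll the recursion, isolate noise that is centered given the delayed past, and bound the error recursively. Our proof follows this outline. Their result is a high-probability bound for coordinate updates in a weighted maximum norm, and it uses almost surely bounded iterates. Chandak [5], building on the noise averaging of Bravo and Cominetti [3], avoids the envelope in an arbitrary norm. He treats martingale-difference noise through auxiliary iterates, a drift inequality, and an induction showing that second moments stay bounded. We share with [5] the use of the martingale inequality (4) and of induction on moments. Mitra [9] earlier used such an induction for Markovian TD learning. Splitting a dependent sum into interleaved martingales is also a known device; see, for example, [8].

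Neither [5] nor [10] covers a network or local updates. Our contribution is an arrangement of these ideas at the level of whole rounds, in which a single induction gives stability, consensus and the convergence rate together.

## 3 Problem settings

The setting is that of [4]. Agent $i\in[m]$ observes an irreducible aperiodic Markov chain $(Y_i^{(s)})_{s\ge0}$ on a finite set $\mathcal Y$, with kernel $P_i$ and stationary law $\mu_i$. Each chain keeps its kernel when conditioned on the joint past of all agents. Fix $c_{\rm mix}>0$ and $\omega\in(0,1)$, called $c_p$ and $r_p$ in [4], such that

$$d_{TV}\big(P_i^s(y,\cdot),\mu_i\big)\le c_{\rm mix}\,\omega^s\qquad\text{for all } i,\ y,\ s. \tag{1}$$

The local mean operators are $\bar F_i(x)=\mathbb E_{Y\sim\mu_i}F_i(x,Y)$, where $F_i:\mathbb R^d\times\mathcal Y\to\mathbb R^d$.

**Assumption 1 (Operator).** *The following hold in a norm $\|\cdot\|_c$.*

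*(i) For all $i$ and $y$, the maps $x\mapsto F_i(x,y)$ and $x\mapsto F_i(x,y)-x$ are $L$-Lipschitz, where $L>0$.*

*(ii) The average $\bar F$ is a contraction with factor $\beta\in(0,1)$. Its fixed point is denoted by $x^\star$.*

*(iii) For all $i$ and $y$, $\|F_i(x^\star,y)\|_c+\|x^\star\|_c\le B$.*

**Assumption 2 (Network).** *The gossip matrix $W$ is symmetric and doubly stochastic. Its positive entries are the diagonal ones and those on the edges of a connected graph.*

**Notations.** We stack local vectors as $X=(x_1,\dots,x_m)$ and write $\bar x$ for their average. An $m\times m$ matrix acts on a stack by $(AX)_i=\sum_jA_{ij}x_j$, and $J=\mathbf 1\mathbf 1^\top/m$. We set $\delta=u_{2c}/\ell_{2c}\ge1$, where $\ell_{2c}\|x\|_2\le\|x\|_c\le u_{2c}\|x\|_2$.

## 4 Algorithm

DLSA starts from a deterministic or square-integrable $X^0$. In round $k$ it sets $Z_0^k=X^k$, uses the samples $Y_{i,t}^k=Y_i^{(kH+t)}$, and computes

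$$z_{i,t+1}^k=z_{i,t}^k+\alpha\big(F_i(z_{i,t}^k,Y_{i,t}^k)-z_{i,t}^k\big)\quad(0\le t<H),\qquad X^{k+1}=AZ_H^k. \tag{2}$$

For plain gossip, $A=W$. For FastMix, $A=P(W)$ for a polynomial $P$ with $P(1)=1$. In both cases

$$AJ=JA=J,\qquad \rho_{\rm eff}:=\|A-J\|_2. \tag{3}$$

We use nothing else about $A$. In particular, its entries may be negative.

### 4.1 Main Results

The estimation and consensus errors are

$$R_k=\|\bar x^k-x^\star\|_c,\qquad S_k=\frac1m\sum_{i=1}^m\|x_i^k-\bar x^k\|_c.$$

Let $\chi\ge1$ be any constant such that

$$\mathbb E\Big\|\sum_{j=1}^N\xi_j\Big\|_c^2\le\chi^2\sum_{j=1}^N\mathbb E\|\xi_j\|_c^2 \tag{4}$$

for all square-integrable sequences with $\mathbb E[\xi_j\mid\xi_1,\dots,\xi_{j-1}]=0$ for $j\ge2$. Such vectors are orthogonal in Euclidean $L^2$, so **one may always take $\chi=\delta$**.

The Markov delay is

$$\tau=\max\left\{1,\left\lceil\frac{1}{H(1-\omega)}\log\frac{c_{\rm mix}}{c_*L\alpha}\right\rceil\right\}, \tag{5}$$

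where $c_*>0$ is any fixed constant. The delay in [4, Eq. (51)] corresponds to one particular $c_*$.

**Theorem 1 (Finite-time convergence with explicit constants).** *Let Assumptions 1 and 2 and condition (1) hold. Put*

$$\theta=\frac{1-\beta}{100\chi},\qquad c_\alpha=\min\{\theta^2,c_*^{-2}\},\qquad\lambda=1-\frac{1-\beta}{2}\,\alpha H,$$

*and suppose that*

$$0<\alpha\le\frac{c_\alpha}{H(\tau+1)(1+L)^2},\qquad\rho_{\rm eff}\le\frac1{4\delta\sqrt m}. \tag{6}$$

*Then, with $\mathcal E=\mathbb E[R_\tau^2]+\mathbb E[S_\tau^2]$, for all $k\ge\tau$,*

$$\mathbb E[R_k^2]\le64\,\lambda^{k-\tau}\mathcal E+2\theta^{-2}\alpha H(\tau+1)B^2, \tag{7}$$

$$\mathbb E[S_k^2]\le3\,\lambda^{k-\tau}\mathcal E+512\,\delta^2\rho_{\rm eff}^2\alpha^2H^2B^2. \tag{8}$$

The complete proof is in Appendix A. The theorem of Cao, Sun and Xu follows at once.

**Corollary 1 (Theorem 1 of [4]).** *Under Assumptions 1 and 2 and condition (1), there are positive constants $c_\alpha,c_\rho,c_0,C_R,C_S$ with the following property. If*

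$$\alpha\le\frac{c_\alpha}{H(\tau+1)(1+L)^2},\qquad\rho_{\rm eff}\le\frac{c_\rho}{\sqrt m\,(\tau+1)},$$

*then for all $k\ge\tau$,*

$$\mathbb E[R_k^2]\le C_R(1-c_0\alpha H)^{k-\tau}\big(\mathcal E+\mathbb E[S_0^2]\big)+\widetilde{\mathcal O}\big(\alpha B^2\mathcal P\big),$$

$$\mathbb E[S_k^2]\le C_S(1-c_0\alpha H)^{k-\tau}\big(\mathcal E+\mathbb E[S_0^2]\big)+\widetilde{\mathcal O}\Big(\rho_{\rm eff}^2\alpha^2H^2B^2\big(1+\alpha(1+L)^2\mathcal P\big)\Big),$$

*where $\mathcal P=1+H+\alpha H^2(1+L)^2+\alpha^2H^3(1+L)^2$. The notation $\widetilde{\mathcal O}$ hides logarithms and constants depending on the norm, $\beta$ and the mixing constants.*

*Proof.* Take $c_\alpha$ from Theorem 1, and let $c_\rho=1/(2\delta)$, $c_0=(1-\beta)/2$, $C_R=64$ and $C_S=3$. Since $\tau\ge1$, condition (6) holds. By (5),

$$H(\tau+1)\le2H+\frac{\max\{0,\log(c_{\rm mix}/(c_*L\alpha))\}}{1-\omega}=\widetilde{\mathcal O}(1+H).$$

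Hence (7) and (8) imply the two bounds. ∎

No power of $m$, $L$, $H$ or $B$ is hidden in these constants. Also, by (6), slower mixing of the samples calls for a smaller stepsize but not for a better network.

### 4.2 Application to the maximum norm

Tabular Q-learning satisfies Assumption 1 with $\|\cdot\|_c=\|\cdot\|_\infty$ [4, Appendix B]. For this norm the default $\chi^2=\delta^2=d$ can be improved by a standard argument, given also in [5]. For $\nu\ge2$, the function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-smooth with respect to $\|\cdot\|_\nu$ [1, Example 5.11]. Adding one $\xi_j$ at a time therefore gives (4) for $\|\cdot\|_\nu$ with $\chi^2=\nu-1$. For $d\ge3$, take $\nu=2\log d$, so that $\|x\|_\infty\le\|x\|_\nu\le\sqrt e\,\|x\|_\infty$. Then $\chi^2=2e\log d$ is admissible, and the factor $\theta^{-2}$ in (7) depends only logarithmically on $d$ for fixed $\beta$. This refinement is not needed for the proof.

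### 4.3 Analysis sketch

Put $h=\alpha H$. One round changes the network average according to

$$\bar x^{k+1}-x^\star=(1-h)(\bar x^k-x^\star)+h(f_k+e_k).$$

The term $e_k$ is the part of the update that cannot be predicted $\tau$ rounds earlier. The iterates move little in $\tau$ rounds (Lemma 1), so the remaining term $f_k$ is at most $\beta$ times the current error, up to a small remainder (Lemma 2). The $e_k$ form $\tau+1$ interleaved martingale difference sequences, so their moving average gains a factor $\sqrt{h(\tau+1)}$ (Lemma 3). We unroll the recursion and check by induction that the error stays below a geometric sequence plus a constant (Proposition 1).

## 5 Conclusion

The finite-time guarantee for DLSA follows from the triangle inequality in $L^2$, orthogonality of martingale differences, and one induction. The argument also separates the network condition from the mixing of the samples. We have not optimized the numerical constants. Like [4], we do not obtain a speedup in the number of agents, and our proof uses no independence between them.

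## A Detailed Analysis

### A.1 Preliminaries

Since $A\mathbf 1=\mathbf 1$, we may translate coordinates so that $x^\star=0$. Write $G_i(x,y)=F_i(x,y)-x$. By Assumption 1, $G_i(\cdot,y)$ is $L$-Lipschitz and

$$\|G_i(x,y)\|_c\le L\|x\|_c+B,\qquad\|\bar F(x)\|_c\le\beta\|x\|_c. \tag{9}$$

In particular, all iterates are square integrable.

**Norms.** Fix $p\in\{1,2\}$. The case $p=2$ serves only to keep a factor $m$ out of (8). For a random vector $\xi$ and a random stack $X$, define the norms

$$|\xi|=\big(\mathbb E\|\xi\|_c^2\big)^{1/2},\qquad|X|=\Big(\mathbb E\Big[\Big(\frac1m\sum_i\|x_i\|_c^p\Big)^{2/p}\Big]\Big)^{1/2}.$$

We have $|\bar x|\le|X|$ and $|(\xi,\dots,\xi)|=|\xi|$. By Jensen's inequality, conditional expectation does not increase $|\xi|$. Moreover,

$$|(A-J)X|\le q|X|,\qquad q:=\begin{cases}\sqrt m\,\rho_{\rm eff},&p=1,\\ \delta\rho_{\rm eff},&p=2.\end{cases} \tag{10}$$

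For $p=1$, this holds because each column of $A-J$ has Euclidean norm at most $\rho_{\rm eff}$, and hence $\ell_1$ norm at most $\sqrt m\,\rho_{\rm eff}$. For $p=2$, pass to the Euclidean norm and back.

**Parameters.** Set

$$h=\alpha H,\qquad T=\tau+1,\qquad\Lambda=1+L,\qquad\sigma=\sqrt{hT}.$$

The hypotheses of Theorem 1, assumed from now on, give

$$\Lambda\sigma\le\theta,\qquad q\le\tfrac14,\qquad c_{\rm mix}\omega^{H\tau}\le\sigma. \tag{11}$$

The first two follow directly from (6). For the third, (5) and (6) give $c_{\rm mix}\omega^{H\tau}\le c_*L\alpha\le c_*\Lambda\sigma^2\le\sigma$. Note also that $\theta\le1/100$ and $\Lambda h\le\Lambda\sigma^2\le\theta\sigma\le\theta^2$.

**Mixing.** Let $\mathcal F_k$ be generated by $X^0$ and all samples of the rounds before $k$, so that $X^k$ is $\mathcal F_k$-measurable. For $k\ge\tau$, the law of $Y_{i,t}^k$ given $\mathcal F_{k-\tau}$ is a mixture of the laws $P_i^{H\tau+t}(y,\cdot)$. Thus (1) and (11) give

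$$d_{TV}\big(\mathcal L(Y_{i,t}^k\mid\mathcal F_{k-\tau}),\mu_i\big)\le\sigma. \tag{12}$$

**Errors.** We track the deterministic quantities

$$r_k=|\bar x^k|,\qquad s_k=|X^k-JX^k|,\qquad g_k=\Lambda(r_k+s_k)+B.$$

Since $|X^k|\le r_k+s_k$, we have $L|X^k|+B\le g_k$.

### A.2 Consensus error

**Lemma 1 (One round).** *For $k\ge0$ and $0\le t\le H$,*

$$|Z_t^k-X^k|\le2hg_k,\qquad|\bar x^{k+1}-\bar x^k|\le2hg_k,\qquad s_{k+1}\le q(s_k+2hg_k).$$

*Proof.* Suppose that $t<H$ and $|Z_t^k-X^k|\le2\alpha tg_k$, as is true for $t=0$. By (9),

$$|Z_{t+1}^k-Z_t^k|\le\alpha(L|Z_t^k|+B)\le\alpha(g_k+2hLg_k)\le2\alpha g_k.$$

The first bound follows by induction on $t$. The second follows because $\bar x^{k+1}-\bar x^k$ is the average of the stack $Z_H^k-X^k$. For the third, (3) gives

$$X^{k+1}-JX^{k+1}=(A-J)\big[(X^k-JX^k)+(Z_H^k-X^k)\big],$$

and we apply (10). ∎

### A.3 Estimation gap

Define the average update direction of round $k$,

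$$v_k=\frac{\bar x^{k+1}-\bar x^k}{h}=\frac1{mH}\sum_{i=1}^m\sum_{t=0}^{H-1}G_i(z_{i,t}^k,Y_{i,t}^k).$$

By Lemma 1, $|v_k|\le2g_k$. Split $\bar x^k+v_k=f_k+e_k$, where

$$f_k=\begin{cases}\bar x^k+\mathbb E[v_k\mid\mathcal F_{k-\tau}],&k\ge\tau,\\0,&k<\tau.\end{cases}$$

Then

$$\bar x^{k+1}=(1-h)\bar x^k+h(f_k+e_k). \tag{13}$$

**Lemma 2 (Contracting part).** *For $k\ge\tau$,*

$$|f_k|\le\beta r_k+\Lambda s_k+3\sigma\max_{k-\tau\le j\le k}g_j.$$

*Proof.* Let $g$ denote the maximum, and let $u=\bar x^{k-\tau}$. Lemma 1 gives $|\bar x^k-u|\le2h\tau g$. Put $\hat v=\frac1{mH}\sum_{i,t}G_i(u,Y_{i,t}^k)$ and write

$$f_k=\big[\bar F(u)+\bar x^k-u\big]+\mathbb E[v_k-\hat v\mid\mathcal F_{k-\tau}]+\big[\mathbb E[\hat v\mid\mathcal F_{k-\tau}]-(\bar F(u)-u)\big].$$

By (9), the first term has norm at most $\beta|u|+2h\tau g\le\beta r_k+4hTg$.

By the Lipschitz property and Lemma 1, the second has norm at most

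$$L\max_t|Z_t^k-(u,\dots,u)|\le L(2hg+s_k+2h\tau g)=Ls_k+2LhTg.$$

In the third term, $u$ is $\mathcal F_{k-\tau}$-measurable and $G_i(u,\cdot)$ has $\mu_i$-mean $\bar F_i(u)-u$. By (9) and (12), the $\|\cdot\|_c$-norm of this term is at most $2\sigma(L\|u\|_c+B)$ almost surely. Its norm $|\cdot|$ is therefore at most $2\sigma g$.

Add the three bounds and use $(4+2L)hT\le4\Lambda\sigma^2\le\sigma$. ∎

**Lemma 3 (Noise part).** *For any real numbers $w_0,\dots,w_{n-1}$,*

$$\Big|\sum_{k<n}w_ke_k\Big|\le4\chi\Big(T\sum_{k<n}w_k^2g_k^2\Big)^{1/2}.$$

*Proof.* For $k\ge\tau$ we have $e_k=v_k-\mathbb E[v_k\mid\mathcal F_{k-\tau}]$, and for $k<\tau$ we have $e_k=\bar x^k+v_k$. In both cases $e_k$ is $\mathcal F_{k+1}$-measurable and $|e_k|\le4g_k$.

Divide the indices into residue classes modulo $T$. If $k$ is not the first index of its class, then $k\ge T$, so $\mathbb E[e_k\mid\mathcal F_{k-\tau}]=0$. The earlier terms $e_{k-T},e_{k-2T},\dots$ of that class are $\mathcal F_{k-\tau}$-measurable. Hence (4) applies to each class $I$ and gives

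$$\Big|\sum_{k\in I}w_ke_k\Big|\le4\chi\Big(\sum_{k\in I}w_k^2g_k^2\Big)^{1/2}.$$

Sum over the $T$ classes and apply the Cauchy–Schwarz inequality. ∎

### A.4 Analysis of the outer loop

**Proposition 1 (Root-mean-square bounds).** *For every $n\ge1$,*

$$r_n+s_n\le b_n:=4\lambda^n(r_0+s_0)+\sigma B/\theta, \tag{14}$$

$$s_n\le3q\lambda^n(r_0+s_0)+16qhB. \tag{15}$$

*Proof.* Inequality (14) is clear for $n=0$. Fix $n\ge1$ and assume $r_k+s_k\le b_k$ for all $k<n$. Since $\Lambda\sigma\le\theta$ and $\sigma B\le\theta b_k$,

$$\sigma g_k\le2\theta b_k\qquad(k<n). \tag{16}$$

Unrolling (13), with weights $w_k=h(1-h)^{n-1-k}$, gives

$$r_n\le(1-h)^nr_0+\sum_{k<n}w_k|f_k|+\Big|\sum_{k<n}w_ke_k\Big|. \tag{17}$$

**The sequence $b_k$ decreases slowly.** Put $\gamma=(1-\beta)/2$, so that $\lambda=1-\gamma h$. We have $b_{k+1}\ge\lambda b_k$, $\lambda\ge1-h$, and $\lambda^T\ge1-hT\ge\frac12$. Therefore

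$$b_j\le2b_k\quad(0\le k-j\le T),\qquad w_kb_k\le2hb_n\quad(k<n). \tag{18}$$

The inequality $b_{k+1}\ge\lambda b_k$ can also be written as $(1-\gamma)hb_k\le b_{k+1}-(1-h)b_k$. Multiplying by $(1-h)^{n-1-k}$ and telescoping gives

$$(1-\gamma)\sum_{k<n}w_kb_k\le b_n-(1-h)^nb_0.$$

Since $1-\gamma\ge\frac12$ and $\beta=1-2\gamma\le(1-\gamma)^2$, it follows that

$$\sum_{k<n}w_kb_k\le2b_n,\qquad\beta\sum_{k<n}w_kb_k\le(1-\gamma)b_n-\tfrac12(1-h)^nb_0. \tag{19}$$

**Bound the consensus error.** Let $k\le n$. Iterate the last bound of Lemma 1, and use (16), $b_{k-l}\le2^lb_k$ and $\sum_{l\ge1}(2q)^l\le4q$. With the convention $q^0=1$, this gives

$$s_k\le q^ks_0+2h\sum_{l=1}^kq^lg_{k-l}\le q^ks_0+\frac{16qh\theta}{\sigma}\,b_k\le q^ks_0+\frac{\theta}{\Lambda}\,b_k. \tag{20}$$

The last step uses $16q\Lambda h/\sigma\le4\theta\le1$.

**Bound the contracting part.** Lemma 2, together with (16), (18) and (20), gives

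$$|f_k|\le(\beta+13\theta)b_k+\Lambda q^ks_0\qquad(k<n).$$

For $k<\tau$ this is trivial, since $f_k=0$. Summing a geometric series,

$$\Lambda\sum_{k<n}w_kq^k\le\frac{\Lambda h}{1-h-q}(1-h)^n\le(1-h)^n.$$

By (19), therefore,

$$\sum_{k<n}w_k|f_k|\le(1-\gamma+26\theta)b_n+(1-h)^n\big(s_0-\tfrac12b_0\big). \tag{21}$$

**Bound the noise part.** By (16), (18), (19) and $\sigma^2=hT$,

$$T\sum_{k<n}w_k^2g_k^2\le\frac{4\theta^2}{h}\sum_{k<n}(w_kb_k)^2\le\frac{4\theta^2}{h}\cdot2hb_n\cdot2b_n=16\theta^2b_n^2.$$

Lemma 3 then bounds the last term of (17) by $16\chi\theta b_n$.

**Close the induction.** Insert this bound and (21) into (17). Then add $s_n\le(1-h)^ns_0+\theta b_n$, which follows from (20). Since $\chi\ge1$, we obtain

$$r_n+s_n\le(1-\gamma+43\chi\theta)\,b_n+(1-h)^n\big(r_0+2s_0-\tfrac12b_0\big)\le b_n.$$

The last step uses $\chi\theta=\gamma/50$ and $b_0\ge4(r_0+s_0)$. This proves (14).

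Finally, substitute the definition of $b_n$ into the middle bound of (20):

$$s_n\le q^ns_0+\frac{64h\theta}{\sigma}\,q\lambda^n(r_0+s_0)+16qhB.$$

Here $q^{n-1}\le\lambda^{n-1}\le2\lambda^n$ and $64h\theta/\sigma\le64\theta^2\le1$, which proves (15). ∎

**Proof of Theorem 1.** The case $k=\tau$ is trivial, so let $k>\tau$. The only properties of the filtration used above are (12) and the $\mathcal F_k$-measurability of $X^k$. Both persist when the round index is shifted. We may therefore apply Proposition 1 with round $\tau$ as the initial round.

Take $p=1$. Then $r_k^2=\mathbb E[R_k^2]$ and $s_k^2=\mathbb E[S_k^2]$, so $(r_\tau+s_\tau)^2\le2\mathcal E$. Squaring (14) gives

$$\mathbb E[R_k^2]\le64\lambda^{2(k-\tau)}\mathcal E+2\sigma^2B^2/\theta^2,$$

which implies (7).

Take $p=2$. Then $\mathbb E[S_k^2]\le s_k^2$ and $s_\tau^2\le m\,\mathbb E[S_\tau^2]$. By (6), $q^2m\le1/16$, so $q^2(r_\tau+s_\tau)^2\le\mathcal E/8$. Squaring (15) gives

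$$\mathbb E[S_k^2]\le\tfrac94\lambda^{2(k-\tau)}\mathcal E+512\,\delta^2\rho_{\rm eff}^2h^2B^2,$$

which implies (8). ∎
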